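# One Truncation Argument for Correcting Tokenization Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on tokens gives biased predictions when an encoded prompt is treated as a character prefix. Phan et al. (2024) showed how to remove this bias exactly for maximum prefix encoding (MPE) and byte-pair encoding (BPE). We give a shorter, self-contained proof of their result, covering both correction algorithms, the refactoring identity and the linear bound on model runs. It rests on one fact about strings: a longest match stays longest when the text is cut after it. BPE needs no structural analysis of its own, because each merge pass is an MPE over a larger alphabet. Refactoring needs none either, because it is the case in which the correction sum has a single term.

## 1. Introduction

Language models predict tokens, while their prompts are strings of characters. The encoding of a prompt need not begin the encoding of its continuation, so conditioning on its tokens differs from conditioning on its characters. The discrepancy remains even for a perfectly trained model.

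Phan et al. (2024), hereafter *the source*, proved that character probabilities can nevertheless be recovered from token probabilities. They give a Maximum Prefix Correction (MPC) algorithm for MPE, a refactoring identity that confines it to the end of the prompt, and a Byte-Pair Correction (BPC) algorithm for both encoders. Later work isolated the summation principle behind BPC (Vieira et al., 2025; Phan et al., 2025a). Short proofs that prefixes of encodings are again encodings are also available (Berglund & van der Merwe, 2023; Jiang & Gong, 2026; Minixhofer et al., 2026). Combining these still leaves three structural arguments: one for MPE, one for BPE and one for refactoring.

In this work we reduce the three to one. The theorem is the source's, and our contributions concern its proof:

- We obtain the required property of BPE from that of MPE by composing maps, without comparing two BPE runs or tracking boundaries through merges.
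- We read MPC and BPC off the same sum, with no case analysis or separate treatment of the recursive steps.
- We deduce refactoring from the MPC formula.

The complete proof is in Appendices B and C and uses no outside result. Appendix A compares it with earlier proofs.

## 2. Problem Setup

We first fix the encoders and the model, then state the property of encodings that the proof uses.

### 2.1. Notations and Setup

**String Notations.** Strings are over a finite alphabet $\mathcal A$, and $x_i^j=x_i\cdots x_j$. For strings or lists, $\preceq$ means "is a prefix of", $\prec$ means "is a proper prefix of", juxtaposition is concatenation, and $\varepsilon$ is the empty sequence. A whole text and its encoding may be infinite. Prompts, queries and contexts are finite.

**Tokenization Setting.** The vocabulary $\mathcal V\supseteq\mathcal A$ is a finite set of nonempty finite strings, called tokens. For a token list $u$, we write $\overline u=\mathrm{decode}(u)$ for the string it spells. The map $\mathrm{encode}$ is one of the source's two encoders.

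- *MPE* repeatedly removes, and outputs, the longest token that begins the remaining text.
- *BPE* starts from the list of characters and makes one left-to-right pass for each rule $(l,r)$ in a fixed finite list. If the next two tokens are $l,r$, the pass consumes both and outputs the single token $lr\in\mathcal V$. Otherwise it copies one token.

In both cases, decoding $\mathrm{encode}(s)$ returns $s$. We write $\mathcal V^*$ for the set of tokens that occur as a substring of no other token.

**Tokenized LMs.** A model is a random token list $T$, finite or infinite, with text $X=\overline T$. We use $Q$ for token lists and $P$ for strings:

$$Q(u)=\Pr(u\preceq T),\qquad P(x)=\Pr(x\preceq X).$$

For a token context $h$ and a string $x$ of positive probability, put

$$Q(u\mid h)=\frac{Q(hu)}{Q(h)},\qquad P(y\mid x)=\frac{P(xy)}{P(x)},\qquad P(y\mid h)=\Pr(\overline h\,y\preceq X\mid h\preceq T).$$

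One *model run* at $h$ returns $Q(t\mid h)$ for all $t\in\mathcal V$, and the result may be reused. Products are evaluated from left to right and stop at the first zero, so a context of probability zero is never queried.

### 2.2. Sampling Bias and Valid Encodings

**Example** (from the source). Use MPE with $\mathcal V=\{A,B,AA\}$. Let the text be a Markov chain that starts at $A$ and moves from $A$ to $B$ with probability $\alpha\in(0,1)$. The character $A$ is followed by $B$ with probability $\alpha$. The token $A$ is always followed by $B$, since MPE would otherwise have chosen $AA$.

**Definition 2.1** (Validity). A finite token list $u$ is *valid* if $\mathrm{encode}(\overline u)=u$. A model is *valid* if $Q(u)=0$ for every invalid $u$.

Validity of the model is a standing assumption in the source (its Section 3 and Appendices G–H). The next proposition shows that the ground-truth model always satisfies it.

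**Proposition 2.2** (Truncation). *Let $u$ be a finite prefix of $\mathrm{encode}(s)$.*

1. *For MPE, if $\overline u\preceq x\preceq s$, then $u\preceq\mathrm{encode}(x)$.*
2. *For MPE and for BPE, $u$ is valid.*

*Proof.* See Appendix B. ∎

**Remark 1.** Let $T=\mathrm{encode}(X)$ for any random text $X$. By part 2, invalid lists have probability zero, and so do invalid extensions of a context. For MPE, part 1 with $x=\overline h\,y$ gives $P(y\mid h)=0$ unless $h\preceq\mathrm{encode}(\overline h\,y)$. These are the source's zero-probability statements (its Propositions 2.3 and H.4).

## 3. Removing Sampling Bias

### 3.1. Correction and Refactoring

For a nonempty string $y$, let

$$b(h,y)=\sum_{t\in\mathcal V:\ y\preceq t}Q(t\mid h)$$

be the probability that the next token begins with $y$. It takes one model run.

**Theorem 3.1** (Exact Bias Correction; Phan et al., 2024). *Every valid model has the following properties.*

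1. *(BPC, for MPE and BPE.) Let $n\ge1$ and $e_i=\mathrm{encode}(x_1^i)$, with $e_0=\varepsilon$. Then*

$$P(x_1^n)=\sum_{i=0}^{n-1}Q(e_i)\,b(e_i,x_{i+1}^n).\tag{1}$$

2. *(MPC, for MPE.) Let $Q(h)>0$, and let $y$ be nonempty with $\mathrm{encode}(y)=v_1^m$. Then*

$$P(y\mid h)=\sum_{j=0}^{m-1}Q(v_1^j\mid h)\,b\big(hv_1^j,\ \overline{v_{j+1}^m}\big).\tag{2}$$

3. *(Refactoring, for MPE.) Let $t_1^k\preceq\mathrm{encode}(x_1^n)$ spell $x_1^{n_k}$, with $t_k\in\mathcal V^*$. A string begins with $x_1^{n_k}$ if and only if its encoding begins with $t_1^k$. If $P(x_1^n)>0$, then for every continuation $x_{n+1}^N$,*

$$P(x_{n+1}^N\mid x_1^n)=\frac{P(x_{n_k+1}^N\mid t_1^k)}{P(x_{n_k+1}^n\mid t_1^k)}.\tag{3}$$

*The three formulas take at most $n$, $m\le|y|$ and $N-n_k$ model runs, respectively.*

*Proof.* See Appendix C. ∎

The idea is to sum over the token that holds the last character of the query. Validity determines all earlier tokens from the position where that token starts, which gives (1). For MPE, truncation also forces this position to be a boundary in the query's own encoding, which gives (2).

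For either encoder, (1) yields every conditional probability as $P(x_1^N)/P(x_1^n)$. When $n_k=n$, the denominator in (3) is one, so conditioning on the encoded prompt is already unbiased.

### 3.2. The Correction Algorithms

The source's BPC algorithm is a loop that adds the terms of (1). Its MPC algorithm is the following recursion.

> **Algorithm 1.** $\mathrm{COMPUTE}(y,h)$
>
> 1. If $y\in\mathcal V$, return $b(h,y)$.
> 2. Write $y=ty'$, where $t$ is the first token of $\mathrm{encode}(y)$.
> 3. Return $b(h,y)+Q(t\mid h)\cdot\mathrm{COMPUTE}(y',ht)$.

Successive calls remove $v_1,\dots,v_{m-1}$, and expanding them gives the right side of (2). Theorem 3.1 therefore proves both algorithms correct.

## 4. Examples

**The Markov Chain.** In the example of Section 2.2, the first token is $A$ with probability $\alpha$ and $AA$ otherwise. Formula (1) gives

$$P(A)=\alpha+(1-\alpha)=1,\qquad P(AB)=b(\varepsilon,AB)+Q(A)\,b(A,B)=0+\alpha.$$

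The ratio is the true transition probability $\alpha$.

**What BPE Does Not Inherit.** Apply the rule $(B,C)$ and then $(A,B)$, and let the text be $ABC$ with certainty. Its encoding is $A\,|\,BC$, whereas $AB$ encodes as one token. Thus part 1 of Proposition 2.2 fails for BPE. Accordingly, for the query $AB$ and empty context, the right side of (2) is $0$, while (1) correctly gives $1$.

## 5. Conclusion

Exact bias correction follows from one property of longest matches and one application of the law of total probability. Composition carries the case $x=\overline u$ of that property from MPE to BPE, and this case suffices for BPC. The full property gives MPC, which in turn gives refactoring.

## A. Related Work

**Covering Sums.** Equation (4) below is a conditional form of the known covering identity. See the source's Proposition H.5, Phan et al. (2025a, Lemma 1 and Corollary 1), and Vieira et al. (2025, Proposition 1). We reprove it by the same partition. The source also describes MPC informally as a search over covers, although it proves MPC separately. Counting one context per character prefix appears in Hayase et al. (2025, proof of Proposition 3.2), who obtain a finer, tokenizer-dependent cost bound for BPE.

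**Prefixes of Encodings.** The statements in Proposition 2.2 are known. Part 1 is the contrapositive, for individual strings, of the last claim in the source's Proposition 2.3. For BPE, part 2 goes back to Berglund & van der Merwe (2023, Lemma 2 and Remark 3). They restrict a merge derivation to a substring, and also cover priority-based variants that are not needed here. Jiang & Gong (2026, Lemma 3.1) argue through the elimination of boundaries. Chatzi et al. (2025, Theorem 2) and Minixhofer et al. (2026, Appendix E.1) treat WordPiece and Unigram as well, the latter with a separate proof for each encoder.

**BPE as a Composition.** Writing BPE as a composition of passes is standard (Cognetta & Okazaki, 2024; Jiang & Gong, 2026), and Phan et al. (2025b) treat intermediate vocabularies as alphabets. We add that each pass is an MPE, so the MPE argument already handles it. We know of no earlier proof that uses this reduction, or that derives refactoring from MPC.

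**Comparison of Proofs.** The table lists the shortest earlier routes known to us.

| Step | Earlier proofs | This proof |
|---|---|---|
| Covering sum | Partition by minimal covers | Unchanged |
| MPE truncation | Minimal superstrings and a four-case contradiction (source, Appendices B–C) | Cutting a text creates no new match |
| BPE validity | A separate argument following a surviving boundary through the merges | Inherited from MPE by composition |
| MPC | Separate proofs of the branch and pass steps (source, Appendix E) | The same sum as BPC |
| Refactoring | A further superstring argument and Bayes computations (source, Appendices D–E) | The MPC sum has one term |

## B. Proof of Proposition 2.2

*Part 1.* Each token of $u$ is the longest token matching $s$ at its starting position. Cutting $s$ down to $x$ keeps that match, since $\overline u\preceq x$, and creates no new one. So MPE on $x$ selects the tokens of $u$ in turn.

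*Part 2.* Say that a map $F$ between sequences *lifts prefixes* if, for every $s$, each finite prefix of $F(s)$ equals $F(x)$ for some finite $x\preceq s$. This property is preserved by composition: a finite prefix of $G(F(s))$ is $G(v)$ for some finite $v\preceq F(s)$, and then $v=F(x)$.

MPE over any alphabet lifts prefixes. Indeed, part 1 gives $u\preceq\mathrm{encode}(\overline u)$, and these lists are equal because they spell the same string. Any symbol-by-symbol renaming also lifts prefixes.

Now regard $\mathcal V$ as an alphabet, and take the vocabulary consisting of its one-letter words and the single two-letter word $(l,r)$. MPE for this vocabulary consumes $l,r$ when they come next, and one letter otherwise. After renaming $(l,r)$ as $lr$, this is exactly the BPE pass for that rule. Hence BPE, a composition of such passes, lifts prefixes.

For either encoder, then, $u=\mathrm{encode}(x)$ for some $x$. Decoding gives $x=\overline u$, so $u$ is valid. ∎

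## C. Proof of Theorem 3.1

Condition on $h\preceq T$, and let $y$ be nonempty. The text after $\overline h$ begins with $y$ exactly when $hut\preceq T$ for some list $u$ and token $t$ with $\overline u\prec y\preceq\overline{ut}$. This pair is unique, because $t$ is the token holding the last character of $y$. Therefore

$$P(y\mid h)=\sum_{(u,t):\ \overline u\,\prec\, y\,\preceq\,\overline{ut}}Q(u\mid h)\,Q(t\mid hu).\tag{4}$$

In a nonzero term, $hu$ and $hut$ have positive probability, so both are valid.

**BPC.** Take $h=\varepsilon$ and $y=x_1^n$. In a nonzero term, $u$ is valid and spells $x_1^i$ for some $i<n$, so $u=e_i$. For this $u$, the condition on $t$ is $x_{i+1}^n\preceq t$. This gives (1).

**MPC.** MPE restarts after each token, so $ut$ is valid whenever $hut$ is. In a nonzero term, Proposition 2.2(1) with $s=\overline{ut}$ and $x=y$ therefore gives $u=v_1^j$, where $j<m$ because $\overline u\prec y$. For this $u$, the condition on $t$ is $\overline{v_{j+1}^m}\preceq t$. This gives (2).

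**Refactoring.** By Proposition 2.2(2), $\mathrm{encode}(x_1^{n_k})=t_1^k$. Apply (2) to $y=x_1^{n_k}$ with $h=\varepsilon$. A token counted in term $j$ begins with $\overline{t_{j+1}^k}$, so it contains $t_k$. Since $t_k\in\mathcal V^*$, that token is $t_k$ itself, and $j=k-1$. Thus

$$P(x_1^{n_k})=Q(t_1^k).\tag{5}$$

For the deterministic model $T=\mathrm{encode}(s)$, which is valid by Proposition 2.2(2), equation (5) is the asserted equivalence for the string $s$.

For any valid model, the event $t_1^k\preceq T$ is contained in the event $x_1^{n_k}\preceq X$, so by (5) they agree almost surely. If $P(x_1^n)>0$, both have positive probability, and

$$P(x_1^r)=Q(t_1^k)\,P(x_{n_k+1}^r\mid t_1^k)\qquad(n_k\le r\le N).$$

Dividing the case $r=N$ by the case $r=n$ gives (3).

**Complexity Analysis.** Expand each probability of a token list by the chain rule. Formula (2) queries only the $m$ contexts $hv_1^j$. In general, a queried context has positive probability, so it is valid and is determined by the string it spells. In (1), these strings are among the $x_1^i$ with $0\le i<n$. In (3), evaluated by (2), they are among the $x_1^i$ with $n_k\le i<N$. This gives the bounds $n$ and $N-n_k$. ∎
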